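\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Wait}{\mathrm{Wait}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Scheduling Poisson Streams of Graph Jobs in Polynomial Time,\\ without Migration or Square-Root Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream processing job is a graph whose nodes are placed on the slots of a cluster, at unit cost for each edge between two machines. Ghaderi, Shakkottai and Srikant approached the optimal cost without interrupting jobs, but their bounds allow queues that are exponential in the cluster size. We obtain short waits, polynomial running time and a cost guarantee together.

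Jobs arrive as a Poisson process with load in the capacity region. Their graphs and service times follow an unknown law, subject to a third-moment condition that fixes the unit of time. Machines have at most $k$ slots, and jobs have at most $n\ge k$ nodes. For any $w\le1$, our scheduler has mean wait at most $2w$ and never interrupts or moves a job. It needs $O(n/w)$ spare machines, times a logarithm of the cluster size, the arrival rate and the accuracy parameters. Up to an additive $\epsilon$, its cost is within a factor $O(\log k)$ of the optimum with migration on the original cluster. The factor is $3$ for bounded $k$, and $1$ for jobs of bounded treewidth. The bounds hold after polynomial time and do not depend on the number of job types. For bounded $k$ and below square-root spare capacity, the tradeoff between waiting and spare machines is optimal up to the logarithm.

The main tool is a rule that delays every job by between $3w/4$ and $5w/4$. It reduces the fluctuations in the usage of all resources at once from the square root of the load to a logarithm divided by $w$.
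\end{abstract}

\noindent\textbf{Keywords:} Graph Partitioning, Non-Preemptive Scheduling, Many-Server Queues, Discrepancy

\section{Introduction}

Systems such as Storm run computations that are graphs. A node is a task and needs one slot on a machine. An edge is a data stream, and it loads the network when its ends lie on different machines. Jobs come and go at random, all nodes of a job must run together, and moving a running job is expensive. The operator wants few broken edges, short waits, little idle capacity and a fast scheduler.

Ghaderi, Shakkottai and Srikant \cite{GSS} formulated this as a queueing problem. Their scheduler never interrupts a job, and its steady-state cost approaches the optimum. Their work leaves open whether the problem can be solved efficiently. The scheduler finds partitions by trying placements at random. Its analysis bounds only a power of the logarithm of the queue length, by a quantity that grows with the number of slots. It also keeps one queue per graph and assumes exponential service times.

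There are two obstacles to an efficient solution. The first is that partitioning under hard capacities is inapproximable \cite{AR}. The second remains even if good partitions are supplied for free. A partitioned job is a bundle of parts of various sizes, and a tight packing needs the right mix of sizes at every instant. If jobs start on arrival, the mix in a cluster of $L$ machines fluctuates on the scale $\sqrt L$. One can suppress this by reserving capacity for each shape of bundle, so that every departing job is replaced by one of the same shape. However, each shape then needs its own reserve. There are already more than a million shapes for jobs of $100$ nodes and machines of $10$ slots.

In this paper we avoid both losses. Each part size carries a \emph{toll}, measured in time, which rises when too many parts of that size are running. A job waits for a nominal time $w$ plus the tolls of its parts. Under Poisson arrivals this rule has exactly linear dynamics, for any service time distribution. Moreover, the same quadratic form governs both the noise and the restoring force. As a result the load cancels from the variance, and a reserve logarithmic in $L$ suffices. The same reserve removes the first obstacle: it lets us partition jobs one at a time against prices on part sizes, and that problem can be approximated.

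\subsection{Related Work}

Non-preemptive scheduling under packing constraints has mostly been studied for throughput, with a finite list of job types \cite{MS,Gh,PG1}. General distributions of resource requirements are treated in \cite{PG2,YKG}, again with throughput as the goal. Infinite-server packing \cite{SZ} starts jobs on arrival and keeps safety stocks to absorb the fluctuations. For a single pooled resource, waits inversely proportional to the spare capacity are known for general service times \cite{LG}, and sharp bounds are known for multiserver jobs \cite{HW}. We know of no earlier bound of this kind for non-preemptive jobs that need many resources at once, uniformly in the number of job types.

Linear feedback on an inner product is the idea behind the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}; see also online thinning \cite{DFGR}. Those algorithms choose signs or discard samples, and their vectors never leave. Here every job must be served, only its start time can be changed, and it leaves at an unknown time. Charging a user the sum of the congestion prices of its resources is standard in network control \cite{KMT}.

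Static balanced partitioning is hard to approximate even on trees and grids \cite{Fe}. Algorithms for it usually overload the machines \cite{AR,FF,MM}, whereas we respect all slot limits. Our partitioning subroutine is assembled from known tools. It follows Lee's scheme \cite{Lee} of separating a graph into small blocks and then applying R\"acke's decomposition \cite{Ra}. Tracking component sizes on such trees appears in \cite{FF}. We learn prices by the drift-plus-penalty method \cite{Ne}.

\subsection{Main Contributions}

The results assume Poisson arrivals, independent jobs, and the moment condition \eqref{eq:moment}.

\begin{itemize}
\item \textbf{An Efficient Scheduler without Service Interruptions.} For any load in the capacity region, $O(n/w)$ spare machines, times a logarithm, give mean wait $2w$ and cost $O(\log k)\cdot\OPT+\epsilon$ over polynomial horizons (Theorem~\ref{th:main}). The scheduler runs in polynomial time. It knows neither the job law nor the service times, and no graph need ever repeat. For jobs of bounded treewidth the cost is at most $\OPT+\epsilon$.

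\item \textbf{Removing Square-Root Fluctuations by Short Delays.} Consider an $M/G/\infty$ system with bounded vector demands and an accurate estimate of the mean usage. Delays of order $w$ keep the usage of every resource within a logarithm divided by $w$ of its mean, over any polynomial horizon (Theorem~\ref{th:toll}). This result does not involve graphs.

\item \textbf{Limits on Any Scheduler.} Below square-root spare capacity, mean wait $w$ requires $\Omega(n/(kw))$ spare machines, even with migration. With much less than one job's worth of slack, no efficient scheduler has a finite cost ratio unless $\mathrm{NP}=\mathrm{RP}$. A ratio $o(\log k)$ would improve the bound of \cite{Lee} for edge separators (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Notations}

We write $|z|$ for the Euclidean norm and $z^+$ for the coordinatewise positive part. The vector $[z]_\Delta$ is obtained by truncating each coordinate to $[-\Delta,\Delta]$. For matrices, $\|\cdot\|$ is the operator norm, $*$ is the conjugate transpose, and $\preceq$ is the semidefinite order. For a random variable, $\|Y\|_2=(\E Y^2)^{1/2}$. The constants $C_0,C_1,C_2$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

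\section{System Model and Definitions}

\noindent\emph{Cluster:} There are $L$ machines, and machine $\ell$ has $m_\ell$ slots. Let $k=\max_\ell m_\ell\ge2$ and $M=\sum_\ell m_\ell$. A \emph{spare machine} is an additional machine with $k$ slots.

\medskip\noindent\emph{Jobs:} Jobs arrive as a Poisson process of rate $\lambda\in[1,R]$, where $R\ge2$. They carry independent and identically distributed pairs $(G,S)$. Here $G$ is a graph with at most $n$ nodes, where $k\le n\le M$, and $S>0$ is the service time. The two may be dependent. We assume that $\E S^3<\infty$ and that the unit of time is chosen so that
\begin{equation}\label{eq:moment}
\E[S^3\mid G]\le \E[S\mid G].
\end{equation}
This holds if $S\le1$. In the exponential model of \cite{GSS}, it holds when the unit is $\sqrt6$ times the largest mean service time. By the inequalities of Cauchy--Schwarz and Jensen, \eqref{eq:moment} gives $\E[S^2\mid G]\le\E[S\mid G]\le1$. In particular $\E S^3\le1$.

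\medskip\noindent\emph{Partitions and Configurations:} A job in service holds one slot per node. It pays one unit per unit time for each \emph{broken} edge, that is, each edge between two machines. A \emph{configuration} $C$ is a collection of jobs placed on disjoint slots of the $L$ machines. Let $b(C)$ be its number of broken edges and $C_G$ its number of copies of $G$. A \emph{partition} $\Pi$ of a graph always has parts of at most $k$ nodes. We write $\cut(\Pi)$ for the number of edges between parts, and $a_i(\Pi)$ for the number of parts of size $i$.

\medskip\noindent\emph{Containers:} A container of size $i$ is a set of $i$ slots on one machine, reserved for one part of size $i$. A \emph{pattern} for $m$ slots is a vector $c\in\mathbb Z_+^k$ with $\sum_i ic_i\le m$. It lists the containers into which the slots are divided.

\medskip\noindent\emph{Schedulers:} The system starts empty. A scheduler knows the cluster, $n$, $R$ and the unit of time. It sees $G$ on arrival and learns $S$ only on completion. In our running time bounds, an operation on real numbers has unit cost, and so does finding when an explicit increasing function reaches a given level.

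\section{Problem Formulation}

Consider the jobs that arrive in $[0,t]$. Let $\Cost(t)$ be their expected total payment, and let $\Wait(t)$ be the expected total time they spend in the system while not in service. The \emph{mean wait} is $\Wait(t)/(\lambda t)$. The load of a graph $G'$ is $\rho_{G'}=\lambda\E[S\one\{G=G'\}]$.

\begin{definition}[Capacity Region and Optimal Cost]
The load $\rho$ lies in the capacity region $\Lambda$ if some distribution $\pi$ on configurations satisfies $\sum_C\pi(C)C_G=\rho_G$ for all $G$. The minimum of $\sum_C\pi(C)b(C)$ over such $\pi$ is $\OPT(\rho)$.
\end{definition}

This is the static benchmark of \cite{GSS}, written in terms of configurations. By time averaging, no stable scheduler on the $L$ machines has a smaller long-run cost, even with migration and unlimited computation. Note that $\OPT(\rho)\le M^2$.

Our scheduler looks inside a graph only through the following subroutine. A \emph{price function} is a map $y:\{0,\dots,k\}\to\mathbb R_+$ with $y(i)+y(i')\le y(i+i')$ whenever $i+i'\le k$. Put $y(\Pi)=\sum_i y(i)a_i(\Pi)$. Refining a partition never raises its price.

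\begin{definition}[Oracle]
An $\alpha$-oracle is a randomized algorithm that takes a graph and a price function $y$ and returns a partition $\Pi$ with
\[
\E[\cut(\Pi)+y(\Pi)]\le\min_{\Pi^\star}\big(\alpha\,\cut(\Pi^\star)+y(\Pi^\star)\big).
\]
\end{definition}

The factor $\alpha$ multiplies only the cut, so the approximation costs no capacity.

\begin{proposition}\label{pr:oracle}
There are $\alpha$-oracles with
\begin{enumerate}
\item[(a)] $\alpha=O(\log k)$, in time $n^{O(1)}$;
\item[(b)] $\alpha=3$, in time $n^{O(k)}$;
\item[(c)] $\alpha=1$, in polynomial time on graphs of bounded treewidth, and in time $2^{O(n)}$ on all graphs.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:oracle}.

\section{Limits on Any Scheduler}

We first record what cannot be achieved. In this section the machines are identical, there are at most two graphs, and service times are exponential with mean $1/3$, so \eqref{eq:moment} holds. Schedulers may know the law and may interrupt and move jobs.

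Call a scheduler \emph{efficient} if there is a polynomial $q$ with three properties. The scheduler can be simulated up to time $t$ by a randomized Turing machine in expected time $q(M+t)$. It uses at most $q(M)$ spare machines. It satisfies $\Wait(t)\le q(M)t$ for $t\ge q(M)$. We say that its cost is at most $c$ if $\Cost(t)\le ct$ for these $t$.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(i)] Suppose $k$ divides $n$ and $n$ divides $M$. For some workload with $\rho\in\Lambda$, every scheduler with $1\le s\le\sqrt{nL/k}$ spare machines has long-run mean wait $\Omega(n/(ks))$.
\item[(ii)] Let $\delta=n/(8M)$ and let $\beta$ be any finite factor. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient scheduler without spare machines has cost at most $\beta\,\OPT((1+\delta)\rho)+1/10$ whenever $(1+\delta)\rho\in\Lambda$. This holds even when the jobs are forests.
\item[(iii)] Suppose an efficient scheduler has cost at most $\beta\,\OPT(\rho)+1/10$ whenever $\rho\in\Lambda$. Then $\min_\Pi\cut(\Pi)$, the $k$-Edge Separator problem, has a randomized polynomial-time $2\beta$-approximation.
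\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{An Efficient Algorithm without Service Interruptions}

The algorithm has two components, one for start times and one for partitions. The \emph{demand} of a job with partition $\Pi$ is the vector $v\in\mathbb R_+^k$ with $v_i=ia_i(\Pi)/n$, so that $\sum_iv_i\le1$. Let $X(t)$ be the sum of the demands of the jobs in service.

\begin{algo}[Toll Rule]\label{alg:toll}
The inputs are $w$, a width $\Delta$, and a target path $\hat x(t)\in\mathbb R^k$. Arrivals begin at time $-w$.
\begin{enumerate}
\item The toll vector satisfies $\psi(t)=0$ for $t\le0$, and for $t>0$
\[
\psi'(t)=-\frac{\psi(t)}{w}+\frac{[X(t)-\hat x(t)]_\Delta}{4\Delta}.
\]
\item A job with demand $v$ starts at the first time $t$ at which it has waited $w+\ip{v}{\psi(t)}$.
\end{enumerate}
\end{algo}

The target, the prices and the containers are computed from a sample of completed jobs. The parameters $V,N,T,\Delta$ are fixed in Section~\ref{sec:proofs}.

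\begin{algo}[Planning Procedure]\label{alg:plan}
The input is the set of jobs that arrived in $N$ consecutive unit intervals, with their service times. Set $Z_0=0\in\mathbb R^k$. For $j=0,\dots,N-1$:
\begin{enumerate}
\item Let $y_j(i)=V^{-1}\max\{\ip{Z_j}{c}: c\text{ is a pattern for }i\text{ slots}\}$. This is a price function, computed by the knapsack recursion.
\item Partition each job of interval $j$ by the oracle at prices $y_j$. Let $d_j$ be the sum of $S\,a(\Pi)$ over these jobs.
\item Let $c_{j\ell}$ be a pattern for $m_\ell$ slots that maximizes $\ip{Z_j}{\cdot}$, and let $c_j=\sum_\ell c_{j\ell}$.
\item Set $Z_{j+1}=(Z_j+d_j-c_j)^+$.
\end{enumerate}
Return the prices $y_0,\dots,y_{N-1}$, the supply $\bar c=N^{-1}\sum_jc_j$, and the target $\hat x(t)=N^{-1}\sum v\min(S,t)$. The last sum runs over all input jobs.
\end{algo}

We set aside $\lceil n/k\rceil$ spare machines as a \emph{side lane}. It serves the jobs sent to it one at a time, in the order received, with arbitrary placements. These jobs are not counted in $X$.

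\begin{algo}[Toll Scheduler]\label{alg:main}
Repeat the following \emph{epoch}.
\begin{enumerate}
\item \textbf{Probe.} Hold all arrivals for $N$ time units. Then run these probe jobs one at a time on the idle cluster. Send arrivals during this run to the side lane.
\item \textbf{Plan.} Apply Algorithm~\ref{alg:plan} to the probe jobs. If $\|Z_N\|_\infty>N$, end the epoch. Otherwise divide the machines outside the side lane into at least $\bar c_i+(n/i)(\Delta+2)$ containers of each size $i$.
\item \textbf{Serve.} Reset the clock to $-w$. Partition each arrival by the oracle at prices $y_j$, with a fresh uniform index $j$. Start it according to Algorithm~\ref{alg:toll}, placing each part in any free container of its size. Stop at time $T$, or earlier if $\|X-\hat x\|_\infty\ge\Delta$.
\item \textbf{Drain.} Send all waiting jobs and all new arrivals to the side lane until the containers are empty.
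\end{enumerate}
\end{algo}

Our main result is the following.

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:moment} holds and $\rho\in\Lambda$. Let $w,\epsilon\in(0,1]$ and $P=MR/(w\epsilon)$, and take an $\alpha$-oracle from Proposition~\ref{pr:oracle}. The parameters can be chosen, without knowledge of the job law, so that the Toll Scheduler uses
\[
s=O\Big(\frac nw\log P\Big)
\]
spare machines, never interrupts or moves a job, and satisfies
\[
\frac{\Wait(t)}{\lambda t}\le2w,\qquad \frac{\Cost(t)}{t}\le\alpha\,\OPT(\rho)+\epsilon
\]
for all $t\ge t_0=P^{O(1)}$. Its expected number of operations and oracle calls per unit time is $P^{O(1)}$.
\end{theorem}

On identical machines, slack in the load can replace the spare machines.

\begin{corollary}\label{cor:slack}
Suppose that \eqref{eq:moment} holds, all machines have $k$ slots, and $(1+\delta)\rho\in\Lambda$ with $2s/L\le\delta\le1$. Then the conclusions of Theorem~\ref{th:main} hold with no spare machines, with $\OPT((1+\delta)\rho)/(1+\delta)$ in place of $\OPT(\rho)$.
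\end{corollary}

For example, the mean wait is constant at a load within a fraction $O((n\log P)/L)$ of capacity. The key to both statements is the next theorem.

\begin{theorem}\label{th:toll}
Let jobs arrive as a Poisson process of rate $\lambda\le R$, where $R\ge2$, with independent and identically distributed marks $(v,S)$. Suppose that $v$ takes finitely many values in $\{v\in\mathbb R_+^k:\sum_iv_i\le1\}$ and that $\E[S^3\mid v]\le\E[S\mid v]<\infty$. Put $x(t)=\lambda\E[v\min(S,t)]$. Let $\hat x$ be absolutely continuous, with $\hat x(0)=0$ and
\begin{equation}\label{eq:target}
\int_0^\infty|x'(t)-\hat x'(t)|\,dt\le1 .
\end{equation}
Let $w,p\in(0,1]$, $T\ge1$ and $\Delta\ge(C_0/w)\log(kRT/p)$. Then under the Toll Rule every job waits between $3w/4$ and $5w/4$, and
\[
\PP\big(\|X(t)-\hat x(t)\|_\infty<\Delta\text{ for all }t\in[0,T]\big)\ge1-p .
\]
\end{theorem}

\noindent\emph{Remark 1. Comparison with a fixed delay:} If every job waited exactly $w$, then $X(t)$ would have mean $x(t)$ and fluctuations of order $\sqrt\lambda$. Changing each wait by at most a quarter removes these fluctuations.

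\medskip\noindent\emph{Remark 2. Comparison with \cite{GSS}:} For a fixed list of graphs, Proposition~\ref{pr:oracle}(c) gives $\alpha=1$ in time polynomial in the cluster size. We pay for the short waits with spare machines. Our epochs have polynomial but large length, and the few jobs that are not started by the Toll Rule can wait polynomially long. These jobs are included in the mean wait. Unlike \cite{GSS}, we do not cover edge costs that depend on the pair of machines.

\section{Proofs}\label{sec:proofs}

\emph{Proof Outline.} We prove Theorem~\ref{th:main} in three steps.
\begin{itemize}
\item[] \textbf{Step 1:} We show that the Toll Rule is a linear filter driven by a martingale, and bound the filter independently of the load. This proves Theorem~\ref{th:toll}.
\item[] \textbf{Step 2:} We show that the Planning Procedure yields cheap partitions, an accurate target, and containers that fit.
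\item[] \textbf{Step 3:} We sum over epochs and bound the effect of the probe jobs and the side lane.
\end{itemize}

\subsubsection*{Step 1: Analysis of the Toll Rule}

Put $\kappa=1/(4\Delta)$ and $D=X-\hat x$. Let $\nu$ be $\lambda$ times the law of $(v,S)$. Functions of time vanish on the negative axis. For such a function $\phi$, define
\begin{align*}
(\calL\phi)(t)&=\int vv^{\mathsf T}\big(\phi(t)-\phi(t-S)\big)\,d\nu,\\
\calE(\phi)&=\int_0^\infty\!\!\int\ip{v}{\phi(t)-\phi(t-S)}^2\,d\nu\,dt .
\end{align*}

The forcing term in Algorithm~\ref{alg:toll} is at most $1/4$ in each coordinate. Hence $\|\psi\|_\infty\le w/4$ and $\|\psi'\|_\infty\le1/2$. The function $\theta_v(t)=t-\ip{v}{\psi(t)}$ therefore has slope in $[1/2,3/2]$. A job with demand $v$ that arrives at time $\theta-w$ starts when $\theta_v(t)=\theta$. Its wait lies in $[3w/4,5w/4]$, as claimed.

Consider the point process of triples $(\tau,v,S)$, where $\tau$ is a start time. We use the filtration generated by this process. It reveals a service time when the job starts, and it does not reveal the waiting jobs. The arrivals with different $v$ form independent marked Poisson processes, and by time $t$ the one for $v$ has been explored up to $\theta_v(t)$. Between two starts, all the $\theta_v$ evolve deterministically given the past. By the memoryless property, the point process has compensator
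\[
\theta_v'(\tau)\,d\tau\,d\nu\ \le\ \tfrac32\,d\tau\,d\nu .
\]
This is the usual random time change \cite[Chapter 6]{EK}. Let $\calM$ be the point process minus its compensator.

A job contributes $v\one\{\tau\le t<\tau+S\}$ to $X(t)$. The integral of this function against the compensator is
\[
\int v\int_{(t-S)^+}^{t}\big(1-\ip{v}{\psi'(\tau)}\big)\,d\tau\,d\nu=x(t)-(\calL\psi)(t).
\]
Consequently
\begin{equation}\label{eq:D}
D=\Xi-\calL\psi,\qquad \Xi(t)=x(t)-\hat x(t)+\int v\one\{\tau\le t<\tau+S\}\,d\calM .
\end{equation}
Let $\sigma$ be the first time at which $\|D\|_\infty\ge\Delta$. Before $\sigma$ the truncation is inactive, so
\begin{equation}\label{eq:linear}
\psi'+\psi/w+\kappa\calL\psi=\kappa\Xi .
\end{equation}

The operator $\calL$ is causal and bounded in the supremum norm. Picard iteration therefore gives unique solutions to \eqref{eq:linear} and to the matrix equation
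\[
\Gamma'+\Gamma/w+\kappa\calL\Gamma=0\quad(t>0),\qquad\Gamma(0)=I .
\]
Put $H(t)=\int_0^t\Gamma$ and $F=\Gamma+H/w$.

\begin{lemma}\label{le:repr}
For $0\le t\le\sigma$,
\begin{equation}\label{eq:repr}
D(t)=\int\big(F(t-\tau)-F(t-\tau-S)\big)v\,d\calM+\int_0^tF(t-\tau)\big(x'(\tau)-\hat x'(\tau)\big)\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Integrating the equation for $\Gamma$ gives $F+\kappa\calL H=I$ on $[0,\infty)$. Suppose first that $\Xi$ is a step $z\one\{t\ge\tau\}$. Then $\psi(t)=\kappa H(t-\tau)z$ solves \eqref{eq:linear}, and $\Xi-\calL\psi=F(t-\tau)z$. On each sample path and each bounded interval, the function $\Xi$ in \eqref{eq:D} is an integral of such steps against a finite signed measure. Linearity gives \eqref{eq:repr}. The endpoint $t=\sigma$ is included because $\psi$ is continuous.
\end{proof}

The next lemma is the core of the proof. Its bounds do not involve $\lambda$ or $k$.

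\begin{lemma}\label{le:filter}
The matrices $F(t)$ are symmetric. For every unit vector $u\in\mathbb R^k$, the function $f=Fu$ satisfies
\[
\sup_t|f(t)|\le\frac8{\sqrt w},\qquad\calE(f)\le\frac8{\kappa w}.
\]
\end{lemma}

\begin{proof}
Write $g=\Gamma u$ and $h=Hu$, so that $f=g+h/w$.

\emph{Energy.} For fixed $(v,S)$, let $\gamma(t)=\ip{v}{g(t)}$. For every $t_1>0$,
\[
2\int_0^{t_1}\gamma(t)\big(\gamma(t)-\gamma(t-S)\big)\,dt=\int_0^{t_1}\big(\gamma(t)-\gamma(t-S)\big)^2dt+\int_{t_1-S}^{t_1}\gamma(t)^2dt .
\]
Take the inner product of $g'+g/w+\kappa\calL g=0$ with $2g$ and integrate over $[0,t_1]$. The identity above shows that
\[
|g(t_1)|^2+\frac2w\int_0^{t_1}|g|^2dt+\kappa\int_0^{t_1}\!\!\int\ip{v}{g(t)-g(t-S)}^2d\nu\,dt\le1 .
\]
Hence
\begin{equation}\label{eq:energy}
|g|\le1,\qquad\int_0^\infty|g|^2dt\le\frac w2,\qquad\calE(g)\le\frac1\kappa .
\end{equation}

\emph{Transform.} The Laplace transform of $\Gamma$ is
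\[
\hat\Gamma(z)=\Big((z+1/w)I+\kappa\int vv^{\mathsf T}(1-e^{-zS})\,d\nu\Big)^{-1}.
\]
For $\operatorname{Re}z\ge0$, the matrix being inverted has Hermitian part at least $I/w$. Thus $\hat\Gamma$ is continuous on the closed half-plane, $\|\hat\Gamma(z)\|\le w$, and $\hat\Gamma(1)\succeq0$. Since $\hat\Gamma$ is symmetric, so are $\Gamma$ and $F$. By \eqref{eq:energy}, $\Gamma$ is square integrable, and its Fourier transform is $\hat\Gamma(\mathrm i\omega)$.

For $\omega>0$, put $\hat g=\hat\Gamma(\mathrm i\omega)u$ and
\[
A=\int vv^{\mathsf T}(1-\cos\omega S)\,d\nu,\qquad B=\int vv^{\mathsf T}\sin\omega S\,d\nu,\qquad J=-\frac{\operatorname{Im}\hat\Gamma(\mathrm i\omega)}{\omega}.
\]
By symmetry, $\hat\Gamma^*$ is the entrywise conjugate of $\hat\Gamma$. The identity $\hat\Gamma\pm\hat\Gamma^*=\hat\Gamma^*\big((\hat\Gamma^*)^{-1}\pm\hat\Gamma^{-1}\big)\hat\Gamma$ then gives, at $z=\mathrm i\omega$,
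\begin{equation}\label{eq:reim}
\operatorname{Re}\hat\Gamma=\hat\Gamma^*(I/w+\kappa A)\hat\Gamma,\qquad J=\hat\Gamma^*(I+\kappa B/\omega)\hat\Gamma .
\end{equation}
The first identity yields, for all $\omega$,
\begin{equation}\label{eq:high}
\kappa\,\hat g^*A\hat g\le|\hat g|-|\hat g|^2/w\le w/4 .
\end{equation}
For $\omega\le1$ we use the moment condition, which also gives $\E[S^2\mid v]\le\E[S\mid v]$. We have
\[
\frac{\E[\sin\omega S\mid v]}{\omega}\ge\E[S\mid v]-\frac{\E[S^3\mid v]}6\ge\frac{\E[S^2\mid v]}2\ge\frac{\E[1-\cos\omega S\mid v]}{\omega^2}.
\]
Thus $B/\omega\succeq A/\omega^2$, and the second identity in \eqref{eq:reim} yields
\begin{equation}\label{eq:low}
0\le\kappa\,\hat g^*A\hat g/\omega^2\le u^{\mathsf T}Ju\qquad(0<\omega\le1).
\end{equation}

\emph{Low frequencies.} The sine transform of $\Gamma$ is $\omega J$, and that of $e^{-\eta t}$ is $\omega/(\eta^2+\omega^2)$. For $0<\eta<1$, Plancherel's theorem for the sine transform gives
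\[
\frac2\pi\int_0^\infty u^{\mathsf T}Ju\,\Big(\frac{\omega^2}{\eta^2+\omega^2}-\frac{\omega^2}{1+\omega^2}\Big)\,d\omega=u^{\mathsf T}\big(\hat\Gamma(\eta)-\hat\Gamma(1)\big)u\le w .
\]
The bracket is nonnegative and increases to $1/(1+\omega^2)$ as $\eta\downarrow0$. Use monotone convergence on $(0,1]$, and the bound $\|J\|\le w/\omega$ on $(1,\infty)$. This gives
\[
\frac12\int_0^1u^{\mathsf T}Ju\,d\omega\le\frac{\pi w}2+w\int_1^\infty\frac{d\omega}{\omega(1+\omega^2)}=\frac{\pi+\ln2}2\,w\le2w .
\]
Since $u$ is arbitrary,
\begin{equation}\label{eq:J}
J\succeq0\ \text{ on }(0,1],\qquad\int_0^1J\,d\omega\preceq4wI .
\end{equation}

\emph{Conclusion.} The function $h(t)-h(t-S)$ is the convolution of $g$ with $\one_{[0,S]}$. By Plancherel's theorem and \eqref{eq:high}--\eqref{eq:J},
\[
\calE(h)=\frac2\pi\int_0^\infty\frac{\hat g^*A\hat g}{\omega^2}\,d\omega\le\frac2{\pi\kappa}\Big(4w+\frac w4\Big)\le\frac{3w}\kappa .
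\]
Therefore $\calE(f)\le2\calE(g)+2\calE(h)/w^2\le8/(\kappa w)$.

Finally, Plancherel's theorem for $\Gamma$ and $\one_{[0,t]}$ gives
\[
h(t)=\frac2\pi\int_0^\infty Ju\,(1-\cos\omega t)\,d\omega .
\]
By \eqref{eq:J}, the range $\omega\le1$ contributes a vector of norm at most $16w/\pi$. By \eqref{eq:energy}, $\int_0^\infty|\hat g|^2d\omega\le\pi w/2$. So the range $\omega>1$ contributes at most
\[
\frac4\pi\int_1^\infty\frac{|\hat g|}{\omega}\,d\omega\le\frac4\pi\sqrt{\pi w/2}.
\]
Hence $|h|\le7\sqrt w$, and $|f|\le1+7/\sqrt w\le8/\sqrt w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:toll}]
We use Bernstein's inequality for martingales \cite{vdG}. A martingale that starts at zero, has jumps bounded by $b$, and has predictable quadratic variation at most $Q$, exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2Q+2ab))$.

Fix a coordinate vector $u$ and a time $t\le T$ that is a multiple of $1/R$. The $u$-coordinate of the first term in \eqref{eq:repr} is
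\[
\int\ip{v}{f(t-\tau)-f(t-\tau-S)}\,d\calM .
\]
This integral is defined whether or not $t\le\sigma$. Its integrand is deterministic, so it is the final value of a martingale in $\tau$. By Lemma~\ref{le:filter}, we may take $b=16/\sqrt w$ and $Q=48\Delta/w\ge\frac32\calE(f)$. The integral therefore exceeds $\Delta/4$ in absolute value with probability at most $2e^{-\Delta w/1700}$.

Next, count the starts and completions in $I=(t,t+1/R]$. This count is the integral of $\one\{\tau\in I\}+\one\{\tau+S\in I\}$ against the point process. Its compensator is at most $3$, and we may take $b=2$ and $Q=6$. For $\Delta\ge24$, the count exceeds $\Delta/4$ with probability at most $2e^{-\Delta/64}$.

There are at most $(k+1)(RT+1)$ such events. For large $C_0$, none of them occurs with probability at least $1-p$. In that case suppose $\sigma\le T$, and let $t\le\sigma$ be the last multiple of $1/R$. By \eqref{eq:target}, \eqref{eq:repr} and Lemma~\ref{le:filter},
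\[
\|D(t)\|_\infty\le\Delta/4+8/\sqrt w .
\]
Between $t$ and $\sigma$, each coordinate of $X$ changes by at most $\Delta/4$. Each coordinate of $\hat x$ changes by at most $\lambda/R+1\le2$. Hence $\|D(\sigma)\|_\infty<\Delta$, which contradicts the right-continuity of $D$.
\end{proof}

\subsubsection*{Step 2: Analysis of the Planning Procedure}

Write $\OPT=\OPT(\rho)$. The hypothesis $\rho\in\Lambda$ is used only through the following inequality, valid for every price function $y$:
\begin{equation}\label{eq:dual}
\lambda\,\E\Big[S\min_\Pi\big(\alpha\,\cut(\Pi)+y(\Pi)\big)\Big]\le\alpha\,\OPT+\sum_\ell y(m_\ell).
\end{equation}
To prove it, partition each job of a configuration $C$ according to its machines. The cuts sum to $b(C)$. The parts on machine $\ell$ have total price at most $y(m_\ell)$. Now average over an optimal distribution $\pi$.

Fix the parameters
\[
p=\frac{w\epsilon}{C_1\alpha M^2},\qquad B_0=3M^2R^2,\qquad V=\frac{2B_0}\epsilon,\qquad N=\Big\lceil\frac{4(B_0+2V\alpha M^2)}p+\frac{144R}{p^2}\Big\rceil,
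\]
where $C_1$ is large. Given the plan, the Serve phase partitions jobs by a fixed randomized rule. Let $\bar\gamma=\lambda\E[S\,\cut(\Pi)]$ and $x(t)=\lambda\E[v\min(S,t)]$ be the cost rate and the mean path of this rule. Both are functions of the plan.

\begin{lemma}\label{le:plan}
We have $\E\bar\gamma\le\alpha\,\OPT+\epsilon/4$. With probability at least $1-p/2$, both $\|Z_N\|_\infty\le N$ and \eqref{eq:target} hold.
\end{lemma}

\begin{proof}
Let $\E_j$ denote expectation given the jobs and oracle outputs of the intervals before $j$. Let $\gamma_j$ be the cost rate of the oracle at prices $y_j$, so that $\bar\gamma=N^{-1}\sum_j\gamma_j$. By construction, $Vy_j(i)$ is at least the $i$th coordinate of $Z_j$, and $V\sum_\ell y_j(m_\ell)=\ip{Z_j}{c_j}$. The oracle does not see $S$. Its guarantee and \eqref{eq:dual} therefore give
\[
V\gamma_j+\ip{Z_j}{\E_jd_j-c_j}\le V\alpha\,\OPT .
\]
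Since $d_j$ and $c_j$ are nonnegative, $\E_j|d_j-c_j|^2\le n^2(\lambda+\lambda^2)+M^2\le B_0$. Expand $|Z_{j+1}|^2\le|Z_j+d_j-c_j|^2$ and sum over $j$:
\[
\E|Z_N|^2+2VN\,\E\bar\gamma\le N(B_0+2V\alpha\,\OPT).
\]
This proves the cost bound. By Markov's inequality, it also gives $\PP(\|Z_N\|_\infty>N)\le p/4$.

Let $\xi_j(t)$ be the sum of $v\one\{S>t\}$ over the jobs of interval $j$. Then
\[
\hat x'(t)-x'(t)=\frac1N\sum_j\big(\xi_j(t)-\E_j\xi_j(t)\big).
\]
The summands are martingale differences. Conditionally, each is a centered compound Poisson vector with second moment at most $\lambda\PP(S>t)\le R\min(1,t^{-3})$. Hence
\[
\E\int_0^\infty|\hat x'-x'|\,dt\le\sqrt{R/N}\int_0^\infty\min(1,t^{-3/2})\,dt=3\sqrt{R/N}\le p/4 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{le:fit}
The containers of Algorithm~\ref{alg:main} can be formed in polynomial time with $O(n\Delta)$ spare machines. Every job started in the Serve phase finds free containers for all its parts.
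\end{lemma}

\begin{proof}
Consider the system
\[
z_{j\ell}\ge0,\qquad\sum_jz_{j\ell}=1\ \text{ for all }\ell,\qquad\sum_{j,\ell}z_{j\ell}c_{j\ell}=\bar c .
\]
It has the solution $z_{j\ell}=1/N$, and it has $L+k$ equations. Gaussian elimination gives a solution with at most $L+k$ positive entries. Divide each machine according to one of its patterns of positive weight. Put each of the at most $k$ remaining patterns on a spare machine. Since $z_{j\ell}\le1$, this provides at least $\bar c_i$ containers of size $i$.

A spare machine holds $\lfloor k/i\rfloor\ge k/(2i)$ containers of size $i$. So $\lceil2n(\Delta+2)/k\rceil$ more machines for each $i$ provide the rest. The total is $O(n\Delta)$, because $k\le n$.

Summing $Z_{j+1}\ge Z_j+d_j-c_j$ shows that $\bar d=N^{-1}\sum_jd_j$ satisfies $\bar d_i\le\bar c_i+1$. Also $\hat x_i(t)\le(i/n)\bar d_i$ for all $t$. Almost surely jobs start one at a time, so $X_i\le\hat x_i+\Delta+1$ up to and including the end of the phase. The number of parts of size $i$ in service is thus
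\[
(n/i)X_i\le\bar c_i+1+(n/i)(\Delta+1)\le\bar c_i+(n/i)(\Delta+2).\qedhere
\]
\end{proof}

\subsubsection*{Step 3: Summing over Epochs}

From now on we use the filtration that reveals $(G,S)$ on arrival. Every phase ends at a stopping time, and the side lane does not influence the phases. Hence the epochs are independent and identically distributed.

Call a job \emph{regular} if it is started in a Serve phase. Let $Y$ be the sum of $1+S$ over the other jobs that arrive during an epoch.

\begin{lemma}\label{le:irregular}
For every integer $T\ge1$, we have $\|Y\|_2\le U:=C_2R^2(N+T^{1/3})$.
\end{lemma}

\begin{proof}
Let $Y(I)$ be the sum of $1+S$ over the arrivals in an interval $I$. Suppose that $I$ begins at a stopping time and that its length $|I|$ is known at that time. The compound Poisson moment formula gives
\begin{equation}\label{eq:interval}
\|Y(I)\|_2\le2R\,\big\||I|\big\|_2+1 .
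\end{equation}
So the probe jobs contribute $O(RN)$ to $\|Y\|_2$. The length of their run is at most their contribution to $Y$. By \eqref{eq:interval}, the arrivals during the run contribute $O(R^2N)$.

Let $Y^\star$ be the maximum of $Y(I)$ over the $T+1$ unit intervals that follow the start of the Serve phase. Each $Y(I)$ has third moment at most $8\lambda+24\lambda^2+8\lambda^3\le40R^3$. Hence
\[
\|Y^\star\|_2\le\big(40R^3(T+1)\big)^{1/3}=O(RT^{1/3}).
\]
The jobs still waiting at the end of the phase arrived in its last $5/4$ time units, so they contribute at most $3Y^\star$. The Drain phase lasts at most $Y^\star$. By \eqref{eq:interval}, its arrivals contribute $O(R^2T^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $C_2\ge8$, and choose an integer $T=P^{O(1)}$ with $U^2\le pT$. Then $N\le U$ and $8U\le T$. Set
\[
\Delta=\frac{C_0}w\log\frac{2kRT}p,\qquad t_0=\frac Tp .
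\]
By Lemma~\ref{le:fit}, the scheduler is well defined and uses $O((n/w)\log P)$ spare machines.

Call an epoch \emph{full} if its Serve phase reaches time $T$. Given the plan, the demand $v$ is conditionally independent of $S$ given $G$. So \eqref{eq:moment} implies the moment condition of Theorem~\ref{th:toll}. By that theorem and Lemma~\ref{le:plan}, an epoch is full with probability at least $1-p$.

Let $t\ge t_0$, and let $K$ be the number of epochs that begin in $[0,t]$. The event $\{K\ge e\}$ depends only on the epochs before $e$. At most $t/T+1$ of the $K$ epochs are full. Wald's identity gives
\begin{equation}\label{eq:K}
\E K\le\frac{t/T+1}{1-p}\le(1+3p)\frac tT .
\end{equation}

\emph{Cost.} The regular jobs of an epoch arrive within $T+1$ time units, so their expected payment is at most $(T+1)\E\bar\gamma$. The other jobs pay at most $n^2Y$. By Lemmas~\ref{le:plan} and~\ref{le:irregular} and \eqref{eq:K},
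\[
\frac{\Cost(t)}t\le(1+3p)\Big((1+p)(\alpha\,\OPT+\epsilon/4)+n^2p\Big)\le\alpha\,\OPT+\epsilon .
\]
The last inequality holds for large $C_1$, because $\OPT\le M^2$.

\emph{Waiting.} The regular jobs contribute at most $\frac54w\lambda t$ to $\Wait(t)$. Let $W_e$ be the work in the side lane at the start of epoch $e$, and let $Y_e$ be the value of $Y$ in that epoch. Then $W_1=0$ and
\[
W_{e+1}\le\big(W_e-T\one\{e\text{ is full}\}\big)^++Y_e .
\]
For every $W\ge0$,
\[
W^2-\big((W-T)^+\big)^2\ge W\min(W,T)\ge8UW-16U^2 .
\]
Epoch $e$ is independent of the earlier epochs and is full with probability at least $1/2$. Therefore
\[
\E[W_{e+1}^2-W_e^2\mid\text{earlier epochs}]\le-(4UW_e-8U^2)+2UW_e+U^2=-2UW_e+9U^2 .
\]
Sum over $e\le\min(K,e_0)$ and let $e_0\to\infty$. This gives $\E\sum_{e\le K}W_e\le\frac92U\,\E K$.

Epoch $e$ has at most $Y_e$ jobs that are not regular, and each waits at most $W_e+Y_e+N$. Their expected total wait over the $K$ epochs is at most
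\[
\Big(\frac92+1+1\Big)U^2\,\E K\le14pt\le\frac34w\lambda t .
\]
Hence $\Wait(t)\le2w\lambda t$.

\emph{Running time.} Each job needs at most one oracle call. Planning takes time polynomial in $N$, $M$ and the number of probe jobs. The target $\hat x$ is piecewise linear, so $\psi$ is explicit between consecutive starts, completions and breakpoints. At each such event, and at each arrival, we solve one monotone equation per waiting job. All waiting jobs arrived in the last $5/4$ time units. The expected work per unit time is therefore $P^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slack}]
Apply \eqref{eq:dual} to the load $(1+\delta)\rho$ and divide by $1+\delta$. We have $L/(1+\delta)\le L-\delta L/2\le L-s$. So \eqref{eq:dual} holds for the load $\rho$ on $L-s$ machines, with $\OPT((1+\delta)\rho)/(1+\delta)$ in place of $\OPT$. Any job fits on these machines, since $L-s\ge s\ge n$. Run the scheduler on them, with the other $s$ machines as spares.
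\end{proof}

\section{Conclusions}

For Poisson arrivals and service times that satisfy \eqref{eq:moment}, graph jobs can be scheduled in polynomial time, with short waits and without migration. The cost is within a factor $O(\log k)$ of optimal, up to an additive $\epsilon$. The spare capacity is linear in the job size and logarithmic in the cluster size, however many job types there are. The reason is that small changes in start times can cancel the fluctuations of all resources together.

Two questions remain open. There is a gap of a factor $k\log P$ between Theorem~\ref{th:main} and Theorem~\ref{th:lower}(i). It would also be useful to allow edge costs that depend on the network topology, where containers of equal size are no longer interchangeable.

\begin{thebibliography}{99}
\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.
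\bibitem{AR} K.~Andreev and H.~R\"acke. Balanced graph partitioning. \emph{Theory of Computing Systems}, 39(6):929--939, 2006.
\bibitem{DFGR} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probability Theory and Related Fields}, 174, 2019.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Fe} A.~E. Feldmann. Fast balanced partitioning is hard even on grids and trees. arXiv:1111.6745.
\bibitem{FF} A.~E. Feldmann and L.~Foschini. Balanced partitions of trees and applications. \emph{Algorithmica}, 71(2), 2015.
\bibitem{Gh} J.~Ghaderi. Randomized algorithms for scheduling VMs in the cloud. In \emph{INFOCOM}, 2016.
\bibitem{GSS} J.~Ghaderi, S.~Shakkottai, and R.~Srikant. Scheduling storms and streams in the cloud. arXiv:1502.05968.
\bibitem{HW} Y.~Hong and W.~Wang. Sharp waiting-time bounds for multiserver jobs. In \emph{MobiHoc}, 2022.
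\bibitem{KMT} F.~P. Kelly, A.~K. Maulloo, and D.~K.~H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society}, 49(3), 1998.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5), 2002.
\bibitem{Lee} E.~Lee. Partitioning a graph into small pieces with applications to path transversal. arXiv:1607.05122.
\bibitem{LG} Y.~Li and D.~A. Goldberg. Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling. arXiv:1706.04628.
\bibitem{MS} S.~T. Maguluri and R.~Srikant. Scheduling jobs with unknown duration in clouds. \emph{IEEE/ACM Transactions on Networking}, 22(6), 2014.
\bibitem{MM} K.~Makarychev and Y.~Makarychev. Nonuniform graph partitioning with unrelated weights. arXiv:1401.0699.
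\bibitem{Ne} M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{PG1} K.~Psychas and J.~Ghaderi. On non-preemptive VM scheduling in the cloud. arXiv:1807.00851.
\bibitem{PG2} K.~Psychas and J.~Ghaderi. Scheduling jobs with random resource requirements in computing clusters. arXiv:1901.05998.
\bibitem{Ra} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. In \emph{STOC}, 2008.
\bibitem{SZ} A.~L. Stolyar and Y.~Zhong. A large-scale service system with packing constraints: minimizing the number of occupied servers. arXiv:1212.0875.
\bibitem{vdG} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics}, 23(5), 1995.
\bibitem{YKG} H.~Yao, W.~Kowalik, and I.~Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715.
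\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\emph{Part (i).} Take one graph with $n$ nodes and load $r=M/n$, so that $\lambda=3r$. At most $r+j$ jobs can run at once, where $j=\lfloor sk/n\rfloor\le\sqrt r$. The number of jobs present stochastically dominates that of an $M/M/(r+j)$ queue. Hence the mean wait is at least the mean wait of that queue.

If $j=0$, this is infinite. Otherwise it equals $1/(3j)$ times the probability that all servers are busy. Scale the stationary weights of the queue so that they agree with the Poisson$(r)$ probabilities up to state $r+j$. By Stirling's formula, that state has weight $\Omega(1/\sqrt r)$. The states from $r+j$ upward have $(r+j)/j\ge\sqrt r$ times this weight. The lower states have total weight at most $1$. So all servers are busy with probability $\Omega(1)$, and the mean wait is $\Omega(1/j)=\Omega(n/(ks))$.

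\medskip\emph{A common observation.} Under an efficient scheduler, the time average of the expected number of jobs present is polynomial in $M$. So there is a polynomially bounded $t\ge q(M)$ at which this expected number is at most $t/100$. Jobs in service complete at rate $3$. Writing $\mathrm{av}$ for the expected time average over $[0,t]$, we get
\[
\mathrm{av}(C_G)\ge\rho_G-1/100\qquad\text{for each graph }G .
\]

\medskip\emph{Part (ii).} As in \cite{AR}, we reduce from the strongly NP-complete problem 3-Partition. An instance has $3g$ integers in $(k/4,k/2)$ with sum $gk$, and asks for $g$ triples of sum $k$. Fix any polynomially bounded $r\ge1$, and take $L=(2r+1)g$.

Let $G_1$ be a disjoint union of paths whose numbers of nodes are the given integers. Let $G_2$ consist of $2g$ disjoint paths with $k$ nodes each. Then $n=2gk$ and $\delta\le1/(8r)$. Choose $\rho=(1,r)/(1+\delta)$. If the instance has a solution, then $\OPT((1+\delta)\rho)=0$.

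Let $\chi(C)=1$ if $C_{G_1}=1$, $C_{G_2}=r$ and $b(C)=0$, and let $\chi(C)=0$ otherwise. When $\chi(C)=1$, the copies of $G_2$ fill $2rg$ machines, and the remaining $g$ machines display a solution. Every configuration satisfies $C_{G_1}+2C_{G_2}\le2r+1$. Treating the cases $C_{G_2}<r$ and $C_{G_2}=r$ separately gives
\[
C_{G_1}\le3(r-C_{G_2})+b(C)+\chi(C).
\]
On a solvable instance, therefore,
\[
\mathrm{av}(\chi)\ge\frac78-\frac38-\frac4{100}-\frac1{10}>\frac13 .
\]
A simulation of polynomial length thus finds a solution with constant probability.

\medskip\emph{Part (iii).} Given a graph, take one machine for each node, and let the graph have load $1$. Then $\OPT(\rho)=c:=\min_\Pi\cut(\Pi)$. Call a placement bad if it breaks more than $2\beta c$ edges. The average number of badly placed jobs is at most
\[
\frac{\beta c+1/10}{\max(1,2\beta c)}\le\frac35 .
\]
The average number of jobs in service is at least $0.99$, and this number never exceeds a polynomial in $M$. So a simulation meets a placement that is not bad with inverse polynomial probability. Repeat the simulation polynomially many times and keep the best partition. \qed

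\section{Proof of Proposition \ref{pr:oracle}}\label{app:oracle}

Fix a partition $\Pi^\star$. In (a) and (b) we first divide the graph into \emph{blocks} of at most $k$ nodes, ignoring prices, and then partition each block. The restrictions of $\Pi^\star$ to the blocks have total cut at most $\cut(\Pi^\star)$. Their total price is at most $y(\Pi^\star)$, because together they refine $\Pi^\star$. So if the blocks cut at most $\alpha_1\cut(\Pi^\star)$ edges in expectation, and each block is partitioned by an $\alpha_2$-oracle, the result is an $(\alpha_1+\alpha_2)$-oracle.

\medskip\emph{Part (a).} Lee \cite[Theorem 1.4]{Lee} approximates $\min_\Pi\cut(\Pi)$ within $O(\log k)$ in polynomial time. This gives $\alpha_1=O(\log k)$, and we may take the blocks to be connected.

For a connected graph on at most $k$ nodes, R\"acke \cite{Ra} computes in polynomial time a convex combination of trees with the following structure. The leaves of each tree are the nodes of the graph. Each tree node is mapped to a graph node, and each leaf is mapped to itself. Each tree edge $e$ is mapped to a path between the images of its ends. Its capacity $\mathrm{cap}(e)$ is the number of graph edges between the leaves on its two sides. The guarantee is that, for every graph edge, the total capacity of the tree edges whose paths use it is $O(\log k)$ on average over the trees.

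Deleting a set $E'$ of tree edges induces a partition $\Pi_{E'}$ of the leaves, with $\cut(\Pi_{E'})\le\mathrm{cap}(E')$. We minimize $\mathrm{cap}(E')+y(\Pi_{E'})$ over all trees and all $E'$. This is a dynamic program whose state is the number of leaves in the component of the current tree node.

To bound the minimum, take any partition $\Pi'$ of the block. In each tree, delete the edges whose ends are mapped into different parts of $\Pi'$. The induced partition refines $\Pi'$, so its price is at most $y(\Pi')$. The path of each deleted edge uses an edge cut by $\Pi'$. The deleted capacity is therefore $O(\log k)\cut(\Pi')$ on average. Hence $\alpha_2=O(\log k)$.

\medskip\emph{Part (b).} Use a variable $z_B\ge0$ for each set $B$ of at most $k$ nodes, and let $\partial B$ be the set of edges leaving $B$. Minimize $\frac12\sum_Bz_B|\partial B|$ subject to $\sum_{B\ni u}z_B=1$ for every node $u$. The optimal value is at most $\cut(\Pi^\star)$.

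We round as Kleinberg and Tardos \cite{KT} do. Give each $B$ an independent exponential clock of rate $z_B$, and assign each node to the first set containing it whose clock rings. An edge is cut exactly when the first set that meets it contains only one of its ends. The sets that meet an edge have total rate at least $1$. So an edge $e$ is cut with probability at most $\sum_{B:\,e\in\partial B}z_B$, which gives $\alpha_1=2$. Exhaustive search inside each block gives $\alpha_2=1$.

\medskip\emph{Part (c).} Splitting a part into its connected components raises neither the cut nor the price. It therefore suffices to choose a set of edges to delete, leaving components of at most $k$ nodes, so as to minimize its size plus the total price of the components.

On a tree decomposition, use as the state the partition of the bag into components, together with the number of forgotten nodes in each component. Pay for a component when its last node is forgotten. For bounded width there are polynomially many states. For an arbitrary graph, dynamic programming over subsets of nodes takes time $2^{O(n)}$. \qed

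\end{document}
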